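# Higher-Order Optimality Conditions with Restricted Multipliers for a Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract:** The necessary condition of order $k$ of Luu and Oettli for a nonsmooth minimax problem with infinitely many inequality constraints is strengthened. Suppose that the generalized derivatives are upper semicontinuous and that the Lagrangians of order $k$ form a set of finite dimension $r$. Then the condition still holds if one admits only Lagrangians whose descent set is not $(r-1)$-connected, and this bound is exact. An approximate version covers norm-continuous families of infinite dimension. For smooth data whose derivatives of order below $k$ vanish on a finite-dimensional subspace, Morse index conditions follow. If $k$ is odd, the $k$-th order form of some Lagrangian on this subspace has a singular locus of codimension at most $2r$, which is again exact. For finitely many $C^2$ functions, Arutyunov's index bound is extended to multiplier rules of every order.

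## 1. Introduction

Let $C$ be a nonempty subset of a normed space $X$, let $Q\neq\emptyset$ and $B$ be compact spaces, and let $f_\alpha$ $(\alpha\in Q)$ and $g_\beta$ $(\beta\in B)$ be extended-real-valued functions on $X$. This paper concerns the problem

$$(P)\qquad \text{minimize }\ \sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to}\quad \sup_{\beta\in B}g_\beta(x)\le 0\ \text{ and }\ x\in C .$$

Luu and Oettli [12, Theorem 2.4] proved a necessary condition of order $k$ for (P) in terms of possibly nonconvex directional derivatives. Higher-order multiplier rules were later developed by Penot [16] and by Khanh and Tung [11], among others. The curvature caused by nearly active indices was found by Kawasaki [10]. In such conditions the index or multiplier depends on the direction, and the inequality of order $k$ tells nothing about that multiplier in other directions.

For $k=2$ and finitely many smooth functions much more is known, through the work of Milyutin [15], Agrachev [1] and Arutyunov [3] (see also [2]). The second-order condition remains true when one keeps only the multipliers for which the Hessian of the Lagrangian has index at most the number of constraints. The results of this kind known to us for $k\ge3$ need special structure, such as a sign pattern of the tensors [9] or corank one [5].

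Our purpose is to restrict the multipliers in this way at every order, for nonsmooth data and infinite index sets. The index is replaced by the connectivity of the set on which the Lagrangian of order $k$ is negative. Combining a continuous selection with a fixed point theorem, as we do, is an idea from topological minimax theory (see [8], [13]; for connected level sets see also [18]). The new points are that the optimality inequality is retained, that infinite-dimensional families are treated at all accuracies at once, and the results for smooth data at orders $k\ge3$.

Section 2 contains the main result, Theorem 2.5. It includes the theorem of [12], three hypotheses of which become unnecessary when the derivatives are finite. Section 3 deals with smooth data at an interior point of $C$. Theorems 3.3 and 3.4 give explicit conditions on subspaces where the lower derivatives vanish. Theorem 3.5 needs no such subspace, but it requires finite index sets.

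## 2. Higher-Order Necessary Optimality Conditions

Let $x_0$ be feasible for (P), let $\widehat m:=\sup_\alpha f_\alpha(x_0)$, and let $T$ be the disjoint union of $Q$ and $B$. Put
$$h_\tau:=f_\tau-\widehat m\ \ (\tau\in Q),\qquad h_\tau:=g_\tau\ \ (\tau\in B),\qquad T_0:=\{\tau\in T\mid h_\tau(x_0)=0\},$$
and $Q_0:=Q\cap T_0$, $B_0:=B\cap T_0$. Fix an integer $k\ge1$, a nonempty topological space $D$ of directions, and functions $\chi_\tau:D\to\mathbb R$ $(\tau\in T_0)$.

**Assumption 2.1:**

*(a) $\widehat m$ is finite, and $\tau\mapsto h_\tau(x_0)$ is upper semicontinuous (u.s.c.) on $T$;*

*(b) $(\tau,d)\mapsto\chi_\tau(d)$ is u.s.c. on $T_0\times D$ and continuous in $\tau$.*

By (a), $T_0$ is compact and $Q_0\ne\emptyset$. In the following upper limits $\tau'=\tau$ is allowed.

**Basic Assumption 2.2:** *For each $d\in D$ there exist $x_n\in C$ with $x_n\to x_0$ and $t_n\downarrow0$ such that*
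$$\limsup_{n\to\infty,\ \tau'\to\tau}h_{\tau'}(x_n)<0\qquad(\tau\in T\setminus T_0),\tag{2.1}$$
$$\limsup_{n\to\infty,\ \tau'\to\tau}t_n^{-k}h_{\tau'}(x_n)\le\chi_\tau(d)\qquad(\tau\in T_0).\tag{2.2}$$

**Example:** In [12] the directions belong to the contingent cone $K_C(x_0)$, and derivatives $\chi_\alpha=\varphi^{(k)}_\alpha$, $\chi_\beta=\psi_\beta^{(k)}$ are given for all indices and are continuous in the index. Suppose they are finite. The basic assumption of [12] bounds lower limits of difference quotients uniformly in the index. After passing to subsequences it yields points $x_n=x_0+t_nd_n\in C$ with $d_n\to d$, $t_n\downarrow 0$, and numbers $\eta_n\to0$ such that
$$h_\tau(x_n)\le h_\tau(x_0)+t_n^k\big(\chi_\tau(d)+\eta_n\big)\qquad(\tau\in T).\tag{2.3}$$
Since $h_\tau(x_0)$ is nonpositive and u.s.c. in $\tau$, this implies (2.1) and (2.2).

The converse is false. For $f_\alpha(x)=-(x-\alpha)^2$, $\alpha\in[-1,1]$, $x_0=0$ and $k=2$, Assumption 2.2 holds with $\chi_0=0$, while (2.3) has no finite solution for $d\ne0$.

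We begin with an elementary observation.

**Lemma 2.3:** *If $x_0$ is a local minimizer for (P) and Assumptions 2.1 and 2.2 hold, then $\max_{\tau\in T_0}\chi_\tau(d)\ge0$ for all $d\in D$.*

**Proof:** Suppose $\chi_\tau(d)<0$ for all $\tau\in T_0$. By (2.1) and (2.2), each $\tau\in T$ has a neighborhood $U$ and a number $\eta>0$ such that $\sup_{\tau'\in U}h_{\tau'}(x_n)\le-\eta t_n^k$ for large $n$. By compactness, $\sup_{\tau\in T}h_\tau(x_n)<0$ for large $n$. So $x_n$ is feasible and has a smaller objective value than $x_0$, a contradiction. □

A space is *$p$-connected* if it is nonempty and, for $0\le j\le p$, every continuous map of the sphere $S^j$ into it extends to the ball. Thus $(-1)$-connected means nonempty. For $\Omega\subset\mathbb R^N\times D$ put $\Omega(y):=\{d\mid(y,d)\in\Omega\}$. A *selection* is a continuous map whose graph lies in $\Omega$.

The next lemma is a relative form of the selection theorems for open graphs. Its proof adapts the method of Uspenskij [20].

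**Lemma 2.4:** *Let $A\subset H\subset\mathbb R^N$ be compact and let $\Omega\subset\mathbb R^N\times D$ be open. Suppose that there is a selection $s$ on an open set $O\supset A$, and that $\Omega(y)$ is $(N-1)$-connected for all $y\in H\setminus A$. Then there is a selection on an open set containing $H$.*

**Proof:** By compactness there is $\rho>0$ such that every closed ball $V$ of radius $\rho$ centered in $A$ satisfies $V\subset O$ and $V\times s(V)\subset\Omega$.

We construct finite families $\mathcal V_0,\dots,\mathcal V_N$ of closed balls with centers in $H$ and radii at most $\rho$. The interiors of the balls of each family will cover $H$, and a ball centered outside $A$ will miss $A$. Let $\mathcal K_j$ be the simplicial complex whose vertex set is the disjoint union of $\mathcal V_0,\dots,\mathcal V_j$, and whose simplices are the sets of balls from distinct families that have a common point. We also construct a continuous map $F:\mathcal K_j\to D$ with two properties:

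1. If all balls of a simplex contain a point $y$, then $F$ maps this simplex into $\Omega(y)$.
2. If all balls of a simplex are centered in $A$, then on this simplex $F$ is the affine map sending each ball to its center, followed by $s$.

Put $\mathcal K_{-1}=\emptyset$, and suppose that $F$ is defined on $\mathcal K_{j-1}$, where $j\le N$. For $y\in H$ let $\mathcal K(y)\subset\mathcal K_{j-1}$ be the subcomplex spanned by the balls containing $y$. Then $F$ maps $\mathcal K(y)$ into $\Omega(y)$. We extend this map to the cone over $\mathcal K(y)$, which is a point if $\mathcal K(y)=\emptyset$, keeping the values in $\Omega(y)$.

- If $y\notin A$, we extend cell by cell. This is possible because the cone has dimension at most $N$.
- If $y\in A$, all balls of $\mathcal K(y)$ have their centers in $A$ and within distance $\rho$ of $y$. We use the formula in property 2, assigning the center $y$ to the apex.

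The image $I_y$ of the cone is compact. Hence there is a closed ball $V_y$ about $y$, of radius at most $\rho$, with $V_y\times I_y\subset\Omega$. We take it so small that it misses every earlier ball not containing $y$, and misses $A$ if $y\notin A$. Let $\mathcal V_j$ consist of finitely many $V_y$ whose interiors cover $H$. The simplices of $\mathcal K_j$ with vertex $V_y$ form exactly the cone over $\mathcal K(y)$. So $F$ is now defined on $\mathcal K_j$ and has both properties.

Finally, triangulate $\mathbb R^N$, and let $\Delta$ consist of the simplices meeting $H$ and their faces. Then $\Delta$ is a neighborhood of $H$. For a simplex $\kappa$ of $\Delta$, the union of the simplices of $\Delta$ containing $\kappa$ meets $H$ and has diameter at most twice the mesh. For a fine triangulation it therefore lies in a ball $V(\kappa)\in\mathcal V_{\dim\kappa}$.

For a chain $\kappa_0\subsetneq\dots\subsetneq\kappa_p$, the balls $V(\kappa_i)$ come from distinct families and all contain $\kappa_p$. Thus $\kappa\mapsto V(\kappa)$ defines a simplicial map from the barycentric subdivision of $\Delta$ to $\mathcal K_N$. By property 1, its composition with $F$ is a selection. □

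Let $M$ be the weak\* compact convex set of positive linear functionals $\mu$ on the continuous real functions on $T_0$ with $\mu(1)=1$. If $T_0$ is Hausdorff, these are the Radon probability measures. The *Lagrangian of order $k$* belonging to $\mu$ is
$$L_\mu(d):=\int\chi_\tau(d)\,d\mu(\tau)\qquad(d\in D).$$
Its *descent set* is $\{L_\mu<0\}\subset D$. We call a closed convex set $\Lambda\subset M$ *complete* if
$$\max_{\mu\in\Lambda}L_\mu(d)\ge0\qquad\text{for all }d\in D,$$
and we then write $\mathcal L:=\{L_\mu\mid\mu\in\Lambda\}$.

The family is *norm-continuous* if $\tau\mapsto\chi_\tau$ is a continuous map from $T_0$ into $\ell^\infty(D)$. In this case partitions of unity show that $\mu\mapsto L_\mu$ is a uniform limit of continuous maps $\mu\mapsto\sum_i(\int\theta_i\,d\mu)\chi_{\tau_i}$. So $\mathcal L$ is norm compact. We denote by $r(\varepsilon)$ the least dimension of an affine subspace of $\ell^\infty(D)$ from which every $L\in\mathcal L$ has distance less than $\varepsilon/2$. This number is finite. If $T_0\subset\mathbb R^q$ and $\tau\mapsto\chi_\tau$ is Hölder continuous with exponent $\gamma$, then $r(\varepsilon)=O(\varepsilon^{-q/\gamma})$.

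**Theorem 2.5:**

*Let $x_0$ be a local minimizer for (P), and let Assumptions 2.1 and 2.2 hold. Then $M$ is complete. For every complete $\Lambda$ and every $d_0\in D$ the following hold.*

*(i) If $\mathcal L$ has finite affine dimension $r$, then*
$$\sup\big\{L(d_0)\ \big|\ L\in\mathcal L,\ \{L<0\}\text{ is not }(r-1)\text{-connected}\big\}\ge0.\tag{2.4}$$
*In particular, such Lagrangians exist.*

*(ii) Let the family be norm-continuous. Given $\varepsilon>0$, put $\varepsilon_l:=2^{-l}\varepsilon$ and $R_l:=r(\varepsilon_1)+\dots+r(\varepsilon_l)$. Then there is one $L\in\mathcal L$ with $L(d_0)\ge-2\varepsilon$ such that, for every $l\ge1$, some $L_l\in\mathcal L$ satisfies*
$$\|L_l-L\|<\varepsilon_l,\qquad\{L_l<-3\varepsilon_l\}\text{ is not }(R_l-1)\text{-connected}.\tag{2.5}$$

**Proof:** The completeness of $M$ follows from Lemma 2.3.

With the topology of pointwise convergence, $\mathcal L$ is a compact convex subset of $\mathbb R^D$. Let $d\in D$ and $\eta>0$. By Assumption 2.1(b) and the compactness of $T_0$, there is a neighborhood of $d$ on which $\chi_\tau\le\chi_\tau(d)+\eta$ for all $\tau\in T_0$. Hence $(L,d)\mapsto L(d)$ is u.s.c. on $\mathcal L\times D$.

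We claim that
$$\text{no continuous map }s:\mathcal L\to D\text{ satisfies }L(s(L))<0\text{ for all }L\in\mathcal L.\tag{2.6}$$
For a continuous $s$ put $\Gamma(L):=\{L'\in\mathcal L\mid L'(s(L))\ge0\}$. This multifunction has closed graph and convex values, and the values are nonempty by completeness. By the Fan–Glicksberg theorem [7], such a multifunction on a compact convex subset of a locally convex Hausdorff space has a fixed point. This proves (2.6).

(i) Let $E$ be the closure of the set of Lagrangians admitted in (2.4). If (2.4) fails, then $L(d_0)<0$ for all $L\in E$. Identify $\mathcal L$ with a compact convex subset of $\mathbb R^r$, and let $\sigma:\mathbb R^r\to\mathcal L$ be the nearest point map. The set $\Omega:=\{(y,d)\mid\sigma(y)(d)<0\}$ is open, and the constant $d_0$ is a selection near $E$. Lemma 2.4 with $H=\mathcal L$ and $A=E$ gives a selection on $\mathcal L$, contrary to (2.6).

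(ii) Since $\mathcal L$ is norm compact, its two topologies agree. Let $W_l$ be an affine subspace as in the definition of $r(\varepsilon_l)$. We first construct continuous maps $\pi_l:\mathcal L\to W_l$ and $\sigma_l:W_l\to\mathcal L$ with
$$\|\sigma_l\pi_lL-L\|<\varepsilon_l\qquad(L\in\mathcal L).\tag{2.7}$$

Cover $\mathcal L$ by finitely many open balls of radius $\varepsilon_l/2$ centered in $W_l$. Averaging the centers with a subordinate partition of unity gives $\pi_l$, and $\|\pi_lL-L\|<\varepsilon_l/2$.

Next cover $\pi_l(\mathcal L)$ by finitely many open balls of the same radius centered in $\mathcal L$. Add the open set $W_l\setminus\pi_l(\mathcal L)$, and assign any element of $\mathcal L$ to it. Averaging gives $\sigma_l$, and $\|\sigma_ly-y\|<\varepsilon_l/2$ on $\pi_l(\mathcal L)$. This yields (2.7).

Let $E_l$ be the closure of the set of those $L\in\mathcal L$ for which $\{L<-3\varepsilon_l\}$ is not $(R_l-1)$-connected. Consider the open sets
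$$U_0:=\{L\mid L(d_0)<-2\varepsilon\},\qquad U_l:=\{L\mid\sigma_l\pi_lL\notin E_l\}\quad(l\ge1).$$
By (2.7), any $L$ outside their union has the required properties.

Suppose then that they cover $\mathcal L$. There are compact sets $F_l\subset U_l$, $0\le l\le p$, which cover $\mathcal L$. Put
$$G_l:=F_0\cup\dots\cup F_l,\qquad \Pi_l:=(\pi_1,\dots,\pi_l):\mathcal L\to W_1\times\dots\times W_l\cong\mathbb R^{R_l}.$$
By induction we find open sets $O_l\supset\Pi_l(G_l)$ and continuous maps $s_l:O_l\to D$ such that
$$L\big(s_l(\Pi_lL)\big)<-2\varepsilon_l\qquad(L\in G_l).\tag{2.8}$$
For $l=0$ the product is a single point, and we take $s_0=d_0$. For $l\ge1$ write $y=(y',y_l)$ and put
$$\Omega:=\{(y,d)\mid\sigma_l(y_l)(d)<-3\varepsilon_l\},\qquad H:=\Pi_l(G_l),\qquad A:=\Pi_l(G_{l-1}).$$
For $L\in G_{l-1}$, (2.7) and the induction hypothesis give
$$(\sigma_l\pi_lL)\big(s_{l-1}(\Pi_{l-1}L)\big)<-2\varepsilon_{l-1}+\varepsilon_l=-3\varepsilon_l .$$
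Since $\Omega$ is open, $y\mapsto s_{l-1}(y')$ is a selection near $A$. Every $y\in H\setminus A$ equals $\Pi_lL$ for some $L\in F_l$, so $\Omega(y)$ is $(R_l-1)$-connected. Lemma 2.4 gives a selection $s_l$ near $H$, and (2.8) follows from (2.7).

Now $s_p\circ\Pi_p$ contradicts (2.6). □

If $D$ is a convex subset of $X$ and the $\chi_\tau$ are convex, every descent set is empty or contractible. Then (i) gives one Lagrangian that is nonnegative on $D$, which is the Fritz John rule. We next recover the condition of [12].

**Corollary 2.6:**

*Let $x_0$ be a local minimizer for (P), and let Assumption 2.1(a) hold. For each $d\in K_C(x_0)$ let $\varphi^{(k)}_\alpha(d)$ and $\psi^{(k)}_\beta(d)$ be finite, be continuous in the index, and satisfy (2.3). Suppose that $\max_{\alpha\in Q_0}\varphi_\alpha^{(k)}$ is u.s.c. and that*
$$\{d\in K_C(x_0)\mid\psi_\beta^{(k)}(d)\le0\ \forall\beta\in B_0\}\subset\operatorname{cl}\{d\in K_C(x_0)\mid\psi_\beta^{(k)}(d)<0\ \forall\beta\in B_0\}.$$
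*Then $\max_{\alpha\in Q_0}\varphi^{(k)}_\alpha(d)\ge0$ for every $d$ in the set on the left.*

**Proof:** Theorem 2.5 with $D=\{d\}$ gives the inequality whenever $\psi^{(k)}_\beta(d)<0$ for all $\beta\in B_0$. Upper semicontinuity extends it to the closure. □

Thus conditions 2.1(a), 2.1(d) and 2.3(i) of [12] are not needed for finite derivatives. Infinite values, which [12] permits, are covered as well when these three conditions hold. Indeed, suppose that all active derivatives are negative in some direction. Condition 2.3(i) of [12] gives such directions tending to $0$. By conditions 2.1(a) and 2.1(d) of [12], one of them, say $d$, has $\chi_\tau(d)\le1$ for all $\tau\in T$. Lemma 2.3 applied to $\max\{\chi_\tau(d),-1\}$ gives a contradiction, and the proof ends as before.

**Examples:** In the examples from now on $C=X$, $B=\emptyset$, $x_0=0$ and $\chi_\alpha=f_\alpha$.

(a) *For all $k,r\ge1$, the number $r-1$ in (2.4) cannot be lowered.* Let $D=X=\mathbb R^r$, let $Q$ be the closed unit ball, and put
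$$f_\alpha(x)=|x|^{k-1}\big(\langle\alpha,x\rangle-|x|\big).$$
Then $\max_\alpha f_\alpha\equiv0$, and for $\Lambda=M$ the set $\mathcal L=\{f_\alpha\}$ has dimension $r$. Each descent set is the complement of the origin or of a closed ray. All of them are $(r-2)$-connected.

(b) *In infinite dimension the exact descent sets may carry no information.* Let $X=\ell^2$, $Q=[-1,1]^{\mathbb N}$ and
$$f_\alpha(x)=\sum_j2^{-j}|x_j|^{k-1}\big(2\alpha_jx_j-|x_j|\big).$$
Then $\max_\alpha f_\alpha\ge0$ and $\mathcal L=\{f_\alpha\}$, and the family is norm-continuous on the unit ball $D$.

For large $J$, a compact subset of the open cone $\{f_\alpha<0\}$ can be moved inside the cone, along segments, to its projection on the first $J$ coordinates. One of the vectors $e=\pm e_{J+1}$ has $f_\alpha(e)<0$, and the segments from the projected set to $e$ stay in the cone. So the cone, and with it the descent set in $D$, is $p$-connected for every $p$. This is why (ii) is stated with tolerances.

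## 3. Higher-Order Necessary Conditions for Smooth Data

Throughout this section $x_0\in\operatorname{int}C$ is a local minimizer for (P), $\widehat m$ is finite, and $k\ge2$. The set of Fritz John multipliers is
$$\Lambda_0:=\Big\{\mu\in M\ \Big|\ \int h_\tau'(x_0)w\,d\mu(\tau)=0\ \ \forall w\in X\Big\}.$$

**Assumption 3.1:** *The $h_\tau$ are of class $C^k$ on a common neighborhood of $x_0$, with derivatives of orders $0,\dots,k$ jointly continuous in $(\tau,x)$. Moreover, $Y\neq\{0\}$ is a linear subspace of $X$ such that $h_\tau^{(j)}(x_0)d^j=0$ for $d\in Y$, $1\le j<k$, and all $\tau$ in a neighborhood of $T_0$.*

On $Y$ define the forms
$$P_\tau(d):=\frac1{k!}h^{(k)}_\tau(x_0)d^k,\qquad P_\mu:=\int P_\tau\,d\mu(\tau).$$
Let $r$ be the affine dimension of $\mathcal L=\{P_\mu\mid\mu\in\Lambda_0\}$. If $T_0$ is finite, then $r\le|T_0|-1$.

**Lemma 3.2:** *Under Assumption 3.1, Assumptions 2.1 and 2.2 hold for $\chi_\tau=P_\tau$ and every nonempty $D\subset Y$, and $\Lambda_0$ is complete.*

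**Proof:** Assumption 2.1 and (2.1) follow from joint continuity. For $d\in Y$ and $w\in X$, Taylor's formula gives, uniformly for $\tau$ near $T_0$,
$$h_\tau(x_0+td+t^kw)=h_\tau(x_0)+t^k\big(P_\tau(d)+h'_\tau(x_0)w\big)+o(t^k).$$
Taking $w=0$ proves (2.2). For arbitrary $w$, Lemma 2.3 gives
$$\max_{\mu\in M}\Big(P_\mu(d)+\int h_\tau'(x_0)w\,d\mu\Big)\ge0.$$
The expression is affine and continuous in each of $\mu$ and $w$, and $M$ is compact and convex. By the minimax theorem [19], one $\mu$ makes it nonnegative for all $w$. Then $\mu\in\Lambda_0$ and $P_\mu(d)\ge0$. □

Let $Y$ have finite dimension $m$, and let $S$ be the unit sphere of a Euclidean norm on $Y$. Following [17], the critical points of a form $P$ on $S$ are its *eigenvectors*, and the critical values are its *eigenvalues*. The *index* of an eigenvector is the number of negative eigenvalues of the Hessian of $P|_S$ at that point.

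Let $e_p(P)$ be the largest eigenvalue having an eigenvector of index at most $p$. A limit of such eigenvectors is again one, also when the form varies. So $e_p$ is well defined and u.s.c. For a quadratic form and $p<m$, $e_p(P)$ is the $(p+1)$-th smallest eigenvalue, and $e_p(P)\ge0$ means that $P$ has index at most $p$.

**Theorem 3.3:**

*Let Assumption 3.1 hold with $\dim Y=m<\infty$, and let $d\in S$.*

*(i) There is $\mu\in\Lambda_0$ with $P_\mu(d)\ge0$ and $e_r(P_\mu)\ge0$.*

*(ii) Let $\varepsilon>0$, and define $\varepsilon_l$ and $R_l$ as in Theorem 2.5 with $D=S$ and $\Lambda=\Lambda_0$. There is $\mu\in\Lambda_0$ with $P_\mu(d)\ge-2\varepsilon$ such that, for every $l\ge 1$ with $R_l<m$, some $\mu_l\in\Lambda_0$ satisfies*
$$\|P_{\mu_l}-P_\mu\|<\varepsilon_l,\qquad e_{R_l}(P_{\mu_l})\ge-3\varepsilon_l .$$

**Proof:** We show that for $0\le p<m$ and $c\in\mathbb R$,
$$e_p(P)<c\quad\Longrightarrow\quad\{z\in S\mid P(z)<c\}\text{ is }(p-1)\text{-connected}.\tag{3.1}$$
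The set is nonempty. Let $u$ map $S^j$ into it, where $j\le p-1$. Choose $b<c$ greater than both $e_p(P)$ and $\max P\circ u$.

Take a Morse function $\widetilde P$ on $S$ which is $C^2$-close to $P$ and has $b$ as a regular value. If it is close enough, then
$$u(S^j)\subset\{\widetilde P\le b\}\subset\{P<c\},$$
and every critical point of $\widetilde P$ with value at least $b$ has index greater than $p$. For otherwise a passage to the limit would give $e_p(P)\ge b$.

By Morse theory [14, §3], $S$ is obtained from $\{\widetilde P\le b\}$, up to homotopy, by attaching cells of dimension greater than $p$. Since $j\le m-2$, the map $u$ extends to a $(j+1)$-ball in $S$. Since $j+1\le p$, this extension can be deformed into $\{\widetilde P\le b\}$ with its boundary fixed. This proves (3.1).

Part (ii) now follows from Theorem 2.5(ii) and Lemma 3.2. If $r<m$, part (i) follows from Theorem 2.5(i), the compactness of $\mathcal L$ and the upper semicontinuity of $e_r$. If $r\ge m$, then $e_r(P)=\max_SP$, and Lemma 3.2 suffices. □

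**Example:** For even $k\ge4$, the condition $e_r(P_\mu)\ge0$ cannot be replaced by nonnegativity of $P_\mu$ on a subspace whose codimension is bounded in terms of $r$ and $k$. For $u,v\in\mathbb R^p$ let
$$f_1=(|u|^2-|v|^2)\,|v|^{k-2},\qquad f_2=(|v|^2-|u|^2)\,|u|^{k-2}.$$
Then $\max\{f_1,f_2\}\ge0$ and $r=1$. Yet every convex combination is negative definite on one of the $p$-dimensional subspaces $u=0$ and $v=0$.

For odd $k$ there is an algebraic condition. If $P$ is a form on a finite-dimensional space, put $\operatorname{Sing}P:=\{z\mid P'(z)=0\}$. The codimension of the corresponding complex set in the complexified space is the *Birch rank* of $P$ (cf. [4]).

**Theorem 3.4:**

*Let Assumption 3.1 hold with $k\ge3$ odd and $r<\infty$.*

*(i) If $\dim Y=m<\infty$, there is $\mu\in\Lambda_0$ such that the real algebraic set $\operatorname{Sing}P_\mu$ has dimension at least $m-2r$.*

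*(ii) For arbitrary $Y$, there is $\mu\in\Lambda_0$ such that $P_\mu$ has Birch rank at most $2r$ on every finite-dimensional subspace of $Y$.*

*For each odd $k\ge3$ and each $r\ge1$, the number $2r$ is best possible in both statements.*

**Proof:** (i) Since $0\in\operatorname{Sing}P_\mu$, we may assume $m>2r$. Let $\mathcal A$ be the affine hull of $\mathcal L$, and let $Z$ be the set of points of $Y$ at which all forms in $\mathcal A$ take the same value.

The set $Z$ is the zero set of $r$ odd forms. By the Borsuk–Ulam theorem it contains a nonzero point of every $(r+1)$-dimensional subspace. A semialgebraic cone of dimension less than $m-r$ meets a generic subspace of dimension $r+1$ only at $0$. Hence
$$\dim Z\ge m-r.\tag{3.2}$$

Let $z\in Z$. By Lemma 3.2, the common value of the forms is nonnegative at both $z$ and $-z$, so it is zero. From $\max_{P\in\mathcal L}P(z+tv)\ge0$ for $t>0$ we then get $\max_{P\in\mathcal L}P'(z)v\ge0$ for all $v\in Y$. So the compact convex set $\{P'(z)\mid P\in\mathcal L\}$ contains $0$. Thus
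$$Z\subset\bigcup_{P\in\mathcal L}\operatorname{Sing}P.\tag{3.3}$$

Put $\mathcal A':=\{P\in\mathcal A\mid\dim\operatorname{Sing}P<m-2r\}$. By semialgebraic triviality [6, §9.3], $\mathcal A'$ is semialgebraic, and
$$\dim\{(P,z)\mid P\in\mathcal A',\ z\in\operatorname{Sing}P\}\le r+(m-2r-1)<m-r.$$
If $\mathcal L\subset\mathcal A'$, then by (3.3) the projection of this set to $Y$ contains $Z$. Projections do not increase dimension, so this contradicts (3.2).

(ii) For a finite-dimensional subspace $Y'\subset Y$, let $\Lambda(Y')$ be the set of $\mu\in\Lambda_0$ for which $P_\mu|_{Y'}$ has Birch rank at most $2r$.

- It is nonempty by (i), because the dimension of a complex algebraic set is at least that of its real points.
- It is closed, because the dimension of the fibers of a complex projective family is u.s.c.
- It decreases as $Y'$ grows. Indeed, the singular locus of a restriction contains the intersection of the original locus with the subspace, and such an intersection does not increase the codimension of a complex algebraic cone.

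By compactness these sets have a common point.

*Sharpness.* Let $p\ge3r$, choose distinct $a_1,\dots,a_p\in(0,1)$, and put $X=Y=\mathbb R^r\times\mathbb R^p$. For $\alpha\in\mathbb R^r$ define
$$f_\alpha(u,v):=\sum_{i=1}^p\ \sum_{j=1}^r u_j\,(a_i^{\,j}+\alpha_j)\,v_i^{k-1}.$$
Let $Q$ be the vertex set of an $r$-simplex containing $[-1,1]^r$. The function $f_\alpha$ is affine in $\alpha$, and $f_\alpha(u,v)\ge0$ when $\alpha_j=\operatorname{sgn}u_j$. So $\max_{\alpha\in Q}f_\alpha\ge0$, and $0$ is a minimizer. The set $\mathcal L$ consists of the $f_\alpha$ with $\alpha$ in the simplex and has dimension $r$.

Fix $\alpha$ and work over $\mathbb R$ or $\mathbb C$. For $u\ne0$ the polynomial $a\mapsto\sum_ju_j(a^j+\alpha_j)$ has at most $r$ roots. So $\partial_vf_\alpha(u,v)=0$ allows at most $r$ nonzero coordinates $v_i$. The singular points with $u\neq0$ therefore form a set of dimension at most $2r$.

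The singular points with $u=0$ satisfy the $r$ equations $\sum_i(a_i^{\,j}+\alpha_j)v_i^{k-1}=0$. By the same count of roots, their gradients are independent wherever more than $r$ of the $v_i$ are nonzero. These points thus form a set of dimension at most $\max\{p-r,r\}$. Altogether $\dim\operatorname{Sing}f_\alpha\le p-r=m-2r$. □

For $r=0$, Theorem 3.4 is the classical statement that a leading form of odd degree must vanish; compare the corank one criterion in [5, Corollary 3.2]. For general $r$, it excludes a local minimum as soon as $m>2r$ and no $P_\mu$, $\mu\in\Lambda_0$, has a nonzero real singular point.

The last theorem does not use Assumption 3.1. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**Theorem 3.5:**

*Let $T$ be finite, let $N:=|T_0|$, and let the $h_\tau$ be of class $C^2$ near $x_0$. Suppose that $x_n\to x_0$, $t_n\downarrow0$ and*
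$$\limsup_{n\to\infty}t_n^{-k}h_\tau(x_n)\le c_\tau\in\mathbb R\qquad(\tau\in T_0).$$
*Then there is $\mu\in\Lambda_0$ such that $\sum_\tau\mu_\tau c_\tau\ge0$ and $\sum_\tau\mu_\tau h''_\tau(x_0)$ has index at most $N-1$ on $X$.*

**Proof:** For a finite-dimensional subspace $X_0\subset X$, consider the multipliers that satisfy the inequality and have index at most $N-1$ on $X_0$. They form a compact set which decreases as $X_0$ grows. So it suffices to treat one $X_0$, which we give a Euclidean norm.

Define $A_n:X_0\to\mathbb R^N$ by $(A_nu)_\tau:=t_n^{-k/2}h'_\tau(x_n)u$. Choose orthonormal bases $(b_i^n)_i$ of $X_0$ such that the vectors $A_nb_i^n$ are mutually orthogonal. After passing to a subsequence and renumbering, $b_i^n\to b_i$, and there is $\rho\ge0$ such that:

- for $i\le\rho$, $|A_nb_i^n|\to\infty$ and $A_nb^n_i/|A_nb_i^n|\to z_i$;
- for $i>\rho$, $A_nb_i^n$ converges.

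Put $Z:=\operatorname{span}\{z_i\mid i\le\rho\}$ and $D:=\operatorname{span}\{b_i\mid i>\rho\}$. Then $\dim Z=\rho$. Define the linear map $A:D\to\mathbb R^N$ by $Ab_i:=\lim A_nb_i^n$. For $u=\sum_{i>\rho}\xi_ib_i$ and $z=\sum_{i\le\rho}\zeta_iz_i$, the vectors
$$u_n:=\sum_{i>\rho}\xi_ib_i^n+\sum_{i\le\rho}\zeta_i\frac{b_i^n}{|A_nb_i^n|}$$
satisfy $u_n\to u$ and $A_nu_n\to Au+z$. Put
$$\chi_\tau(u):=c_\tau+(Au)_\tau+\tfrac12h''_\tau(x_0)u^2 .$$
For $w\in X$ and $\tau\in T_0$, Taylor's formula at $x_n$ gives
$$\limsup_{n\to\infty}t_n^{-k}h_\tau\big(x_n+t_n^{k/2}u_n+t_n^kw\big)\le\chi_\tau(u)+z_\tau+h'_\tau(x_0)w .$$
Thus Assumptions 2.1 and 2.2 hold. As in Lemma 3.2, Lemma 2.3 and the minimax theorem, now in the variables $\mu$ and $(z,w)$, show that $\Lambda:=\Lambda_0\cap Z^\perp$ is complete. Since $\sum_\tau\mu_\tau=1$ on $\Lambda$, its Lagrangians form a set of dimension $r'\le N-1-\rho$.

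Suppose that the quadratic part of such a Lagrangian $L$ has index $i>r'$. In suitable affine coordinates,
$$L(u_-,u_+)=q(u_+)-|u_-|^2,\qquad u_-\in\mathbb R^i,$$
with a polynomial $q$. The set $\{L<0\}$ is nonempty. A map of $S^j$ into it, with $j\le i-2$, can be perturbed to avoid $u_-=0$. We then push $u_-$ radially out to a large sphere, shrink $u_+$ to $0$, and contract the map inside that $(i-1)$-sphere. All these steps stay in $\{L<0\}$. So this set is $(r'-1)$-connected.

By Theorem 2.5(i) with $d_0=0$, the supremum of $\sum_\tau\mu_\tau c_\tau$ over those $\mu\in\Lambda$ whose Hessian has index at most $r'$ on $D$ is nonnegative. These $\mu$ form a compact set, so the supremum is attained. On $X_0$ the index is at most $r'+\rho\le N-1$. □

**Remarks:** (α) Let the data in Theorem 3.5 be $C^k$, and let $x(t)=x_0+td_1+\dots+t^{k-1}d_{k-1}$. Suppose that for each $\tau\in T_0$ the Taylor polynomial of degree $k-1$ of $h_\tau(x(t))$ is nonpositive for small $t>0$. Then $c_\tau$ may be taken to be the coefficient of $t^k$. The inequality is the usual multiplier rule of order $k$ along the arc (cf. [11], [16]), and the index bound is the additional conclusion. For $k=2$ that bound is due to Arutyunov [3].

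(β) Condition (2.4) implies in turn that $\Lambda$ is complete. So no information is lost by discarding the other multipliers, and the rule for discarding them does not depend on $d_0$.

(γ) Theorem 3.4 asserts only the existence of a multiplier. Unlike Theorems 2.5 and 3.3, it does not prescribe an inequality in a given direction.
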